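\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Differential Privacy After SMOTE:\\A Short Proof and the Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SMOTE balances a training set by interpolating between nearby minority records, so one individual can influence many inputs of a downstream private learner. Rosenblatt, Lut, Turok, Avella-Medina and Cummings bound the resulting privacy loss by coupling two runs of SMOTE and controlling the tail of the number of samples that differ. We give a shorter proof, which changes the distribution of one sample at a time and needs no concentration inequality. It yields a single pure privacy bound, valid for every dimension $d$ and number of neighbors $k$, and optimal under worst-case tie-breaking. Both guarantees of the original theorem follow with their printed constants when $k(2K(d)+1)\le 2^{0.4042d}$, where $K(d)$ is the kissing number. This covers every $k$ once $d$ is large. The condition is missing from the original statement, and we show that the statement is false whenever the condition fails.
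\end{abstract}

\section{Introduction}\label{intro}

In \emph{imbalanced learning}, one class supplies only a small share of the training data. A popular remedy is SMOTE \cite{chawla}, which adds synthetic points between minority records and their nearest neighbors. If the data are sensitive, it is natural to pass the enlarged dataset to a differentially private (DP) learner. The learner, however, protects single rows of its input, and after SMOTE one person may have affected many rows.

Rosenblatt et al.\ \cite[Theorem 5]{rosenblatt} quantify this effect.\footnote{All references to \cite{rosenblatt} are to the arXiv version of November 2024. We take the SMOTE theorem, its first contribution, as its main theorem. Its results on in-processing methods are separate and are not treated here.} Suppose that SMOTE, using $k$ neighbors, adds $N$ points to a dataset with $n_1$ minority records in $\R^d$, and that an $\eps$-DP algorithm is run on the result. Write $m=\lceil N/n_1\rceil$ and $\kappa=2^{0.4042d}$. Their theorem asserts that, for all $\gamma\ge0$, the whole procedure is
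\begin{equation}\label{eq.claim}
\bigl(\eps(\kappa m+1),0\bigr)\text{-DP and }(\eps',\delta)\text{-DP},\qquad
\eps'=\frac{\eps(1+\gamma)\kappa m}{k},\qquad
\delta=e^{k\kappa m\left(\eps-\frac{\gamma^2}{k(2+\gamma)}\right)}.
\end{equation}
Their argument couples two runs of SMOTE and models the number of differing samples as a binomial variable. It then applies group privacy for each value of that variable, splits the resulting sum, and bounds the tail by Chernoff's inequality. A geometric case analysis supplies the number of trials.

\subsection{Our Contributions}

We replace the probabilistic argument by one observation. A sample that uses the changed record with probability $1/k$ costs a factor of at most $1+(e^\eps-1)/k$, with no failure event. Multiplying these factors gives a pure DP bound for all parameters (Theorem~\ref{thm.main}). The affected samples are counted by a known greedy argument of a few lines, which we include.

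We then obtain both parts of \eqref{eq.claim} by comparing constants, provided that $k(2K(d)+1)\le\kappa$ (Theorem~\ref{thm.original}). We do not prove \eqref{eq.claim} without this condition, because it is then false (Proposition~\ref{prop.tight}). Thus the original theorem is proved for exactly the pairs $(d,k)$ for which it is true, and Theorem~\ref{thm.main} is the best pure DP replacement for the other pairs.

\subsection{Related Work}

\textbf{SMOTE and privacy.} The closest work is \cite{rosenblatt}, and we know of no other proof of its theorem. We keep two of its ideas: that the kissing number governs the privacy loss, and that a given neighbor is used with probability only $1/k$. Ganev et al.\ \cite{ganev} attack the output of SMOTE directly, and Hu et al.\ \cite{hu} give a general framework for non-private pre-processing.

\textbf{Privacy and random inputs.} The factor $1+p(e^\eps-1)$ in Lemma~\ref{lem.swap} is the familiar one from amplification by subsampling \cite{klnrs,balle}. Karwa and Vadhan \cite[Lemma 6.1]{karwa} prove a closely related comparison for a private algorithm run on two product distributions.

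\textbf{Nearest neighbor graphs.} The bound $kK(d)$ in Lemma~\ref{lem.degree} goes back at least to Miller et al.\ \cite{miller}. We use the greedy proof, as in Fichtenberger and Rohde \cite{fr}, adapted to allow repeated points. The repeated kissing configuration on which our lower bound builds appears in \cite{fr,rosenblatt}. Neither of our two lemmas is new. Our contribution is the proof assembled from them, and the exact constant.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Imbalanced Learning.} A dataset $D$ is a list of records in $\R^d\times\{0,1\}$. Its \emph{minority} records are those with label $1$, and we identify them with their feature vectors $x_1,\dots,x_{n_1}$, in list order. Repeated points are allowed. The integers $N,k\ge1$ are fixed, and every dataset given to SMOTE has $n_1>k$, so that the algorithm is defined.

\paragraph{Differential Privacy.} As in \cite{rosenblatt}, two datasets are \emph{neighboring} if one is obtained from the other by replacing a single record. The label may change as well as the features.

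\begin{definition}[Differential Privacy \cite{dwork}]
An algorithm $\M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\M(D)\in S]\le e^\eps\Pr[\M(D')\in S]+\delta$ for all neighboring $D,D'$ and all events $S$. We write $\eps$-DP for $(\eps,0)$-DP.
\end{definition}

When our parameters depend on $n_1$, the inequality holds with $n_1$ taken from either dataset. The downstream learner treats its input as a multiset. This is also implicit in \cite{rosenblatt}, where inputs are compared by symmetric difference.

\paragraph{Nearest Neighbors.} Each minority record ranks the other minority records by Euclidean distance, and the first $k$ are its \emph{neighbors}. Ties are broken by an arbitrary total order on $\R^d$ that is fixed in advance. The order among exact copies of a point has no effect on SMOTE, so we may choose it freely. The \emph{kissing number} $K=K(d)$ is the largest number of unit vectors in $\R^d$ with pairwise inner products at most $1/2$.

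\section{Pre-processing with SMOTE for Private Imbalanced Learning}\label{sec:smote}

We give the general privacy bound in Section~\ref{s.bound}, deduce \eqref{eq.claim} in Section~\ref{s.original}, and show in Section~\ref{s.tight} that neither the bound nor the range of validity can be improved.

\subsection{Privacy of SMOTE}\label{s.bound}

Algorithm~\ref{algo:smote} is the version of SMOTE analyzed in \cite{rosenblatt}. For a fixed dataset its samples are independent, and the law of each depends only on its seed and the seed's neighbors.

\begin{algorithm}[ht]
\caption{SMOTE \cite{chawla,rosenblatt}}\label{algo:smote}
\begin{algorithmic}
\State \textbf{Input:} minority records $x_1,\dots,x_{n_1}\in\R^d$, integers $N$ and $k$.
\For{$t=1,\dots,N$}
\State Take as \emph{seed} the record $w=x_i$ with $i\equiv t \pmod{n_1}$.
\State Draw a uniform neighbor $w'$ of $w$ and, independently, a uniform $u\in[0,1]^d$.
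\State Set $z_{t,j}=u_jw_j+(1-u_j)w'_j$ for $j=1,\dots,d$.
\EndFor
\State \textbf{return} the \emph{samples} $(z_1,1),\dots,(z_N,1)$.
\end{algorithmic}
\end{algorithm}

Let $\M$ be any $\eps$-DP algorithm, and let $\A(D)$ be the result of running $\M$ on $D$ together with these $N$ samples.

\begin{restatable}{theorem}{mainthm}\label{thm.main}
For all $d,k,N$ and $\eps$, the algorithm $\A$ is $\eps^*$-DP, where $m=\lceil N/n_1\rceil$ and
\[
\eps^*=\eps(m+1)+2kKm\,\log\Bigl(1+\frac{e^\eps-1}{k}\Bigr).
\]
\end{restatable}

The complete proof is in Appendix~\ref{app:bound}, and its outline can be read from the formula. The changed record costs $\eps$, and so does each of the at most $m$ samples that it seeds. Any other sample is affected only if its seed has the old or the new record as a neighbor. Lemma~\ref{lem.degree} shows that there are at most $2kKm$ such samples, and Lemma~\ref{lem.swap} with $p=1/k$ gives the cost of each.

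\begin{restatable}{lemma}{degreelem}\label{lem.degree}
A minority record $x$ that is ranked after its exact copies is a neighbor of at most $kK$ records.
\end{restatable}

\begin{restatable}{lemma}{swaplem}\label{lem.swap}
Suppose that the input records of $\M$ are independent. Changing the law of one of them from $Q=(1-p)H+pV$ to $P=(1-p)H+pU$, where $H,U,V$ are probability distributions and $p\in[0,1]$, multiplies the probability of any output event by at most $1+p(e^\eps-1)$.
\end{restatable}

Since $\eps^*\le\eps(m+1)+2Km(e^\eps-1)$, the privacy loss stays bounded as $k$ grows, even with $\delta=0$. Saving this factor of $k$ is the purpose of the Chernoff bound in \cite{rosenblatt}, which is why we can omit that step.

\subsection{Recovering the Original Guarantees}\label{s.original}

\begin{restatable}{theorem}{originalthm}\label{thm.original}
If $k(2K+1)\le\kappa=2^{0.4042d}$, then $\A$ satisfies both guarantees in \eqref{eq.claim}, for every $\gamma\ge0$. If $k(2K+2)\le\kappa$, then whenever the $\delta$ in \eqref{eq.claim} is less than $1$, it can be replaced by $0$.
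\end{restatable}

The calculation is in Appendix~\ref{app:original}. Kabatiansky and Levenshtein \cite{kl} proved that $K(d)\le2^{0.401d(1+o(1))}$ as $d\to\infty$. Hence there is an absolute constant $d_0$ such that both hypotheses hold for all $d\ge d_0$ and all $k\le2^{0.002d}$. This estimate, on which \cite{rosenblatt} also relies, is needed only to say when the hypotheses hold.

The argument for $k(2K+2)\le\kappa$ does not use the value of $\kappa$. Therefore \eqref{eq.claim} is true for \emph{all} $d$ and $k$ if $\kappa$ is redefined as $k(2K+2)$. The same remark covers the parameters derived in the appendix of \cite{rosenblatt}, which are $\eps(k\kappa m+1)$ and $\eps(1+\gamma)\kappa m$, with a $\delta$ that is less than $1$ in the same range as before. These hold for every $k$ once $d\ge d_0$.

\subsection{Tightness}\label{s.tight}

The next result is not used in the proofs of Theorems~\ref{thm.main} and~\ref{thm.original}. It shows that they give nothing away. Like \cite{rosenblatt}, it takes the worst case over tie-breaking.

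\begin{restatable}{proposition}{tightprop}\label{prop.tight}
For all $d$ and $k$ there is a tie-breaking order for which the following hold.
\begin{enumerate}
\item[(a)] For every $\eps>0$ and $m\ge1$, Theorem~\ref{thm.main} fails if $\eps^*$ is replaced by a smaller number.
\item[(b)] If $k(2K+1)>\kappa$, then the $(\eps',\delta)$ guarantee in \eqref{eq.claim} fails for some $\eps,\gamma,N$ and $\M$.
\end{enumerate}
If $5k>\kappa$, then the failure in (b) occurs for every tie-breaking order.
\end{restatable}

The proof is in Appendix~\ref{app:tight}. For example, with $k=5$ the printed statement fails in every dimension $d\le11$, however ties are broken. The discrepancy has three sources. The inequality $K(d)\le2^{0.4042d}$ is false for small $d$. A factor of $k$ is lost between the appendix of \cite{rosenblatt} and the statement. Finally, that appendix counts only the samples that select a newly inserted record as a neighbor, leaving out the removed record and the samples that the changed record seeds. Table~\ref{table:eps} shows the size of the difference.

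\begin{table}[ht]
\centering
\begin{tabular}{@{}lcccccc@{}}
\toprule
Dimension $d$ & 1 & 2 & 3 & 4 & 8 & 24\\
Kissing number $K(d)$ & 2 & 6 & 12 & 24 & 240 & 196560\\
\midrule
Printed bound $\eps(\kappa m+1)$ & 0.23 & 0.28 & 0.33 & 0.41 & 1.04 & 83.3\\
Worst-case loss $\eps^*$ & 0.62 & 1.45 & 2.70 & 5.20 & 50.2 & 40916\\
\bottomrule
\end{tabular}
\caption{Pure DP parameters after SMOTE for $\eps=0.1$, $k=5$ and $m=1$.}\label{table:eps}
\end{table}

\section{Conclusion}

The privacy cost of SMOTE can be accounted for one sample at a time. This removes the tail analysis from the original proof and determines the worst-case loss exactly. It also supports the practical message of \cite{rosenblatt} with a lower bound: since $K(d)$ grows exponentially in $d$, so does the worst-case cost of running SMOTE before a private learner.

\appendix

\section{Proofs for Pre-processing with SMOTE}

\subsection{Privacy of SMOTE}\label{app:bound}

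\mainthm*

\begin{proof}
Let $D'$ arise from $D$ by replacing $x$ with $x'$, and call the other minority records \emph{common}. Rank $x$ and $x'$ after their exact copies. Every comparison below holds in both directions, so we may assume that $D$ has at least as many minority records as $D'$. We take $m$ from $D$, which gives the smaller of its two values.

The $i$th of $n_1$ minority records seeds the samples numbered $i,i+n_1,i+2n_1,\dots$ up to $N$. On passing from $D$ to $D'$, neither $i$ nor $n_1$ increases, so no common record loses a sample. We can therefore pair the samples of the two runs so that every sample of $D$ with a common seed has a partner with the same seed. The remaining samples of $D$ are seeded by $x$. There are at most $m$ of them, and Lemma~\ref{lem.swap} applies to their pairs with $p=1$.

Now take a pair with common seed $w$. The first $k-1$ common records in the ranking of $w$ are its neighbors in both runs, so Lemma~\ref{lem.swap} applies with $p=1/k$. Moreover, the two laws are equal unless $x$ is a neighbor of $w$ in $D$ or $x'$ is a neighbor of $w$ in $D'$. By Lemma~\ref{lem.degree} this happens for at most $2kK$ seeds, and hence for at most $2kKm$ pairs.

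Change the law of each sample to that of its partner, one at a time, and then replace $x$ by $x'$ in the input of $\M$. The probability of any output event changes by a factor of at most
\[
e^{\eps m}\cdot\Bigl(1+\frac{e^\eps-1}{k}\Bigr)^{2kKm}\cdot e^\eps=e^{\eps^*}.\qedhere
\]
\end{proof}

\degreelem*

\begin{proof}
Among the records that have $x$ as a neighbor, pick one farthest from $x$. Discard it and its $k-1$ other neighbors, and repeat until none remain. Each round discards at most $k$ records, so it suffices to show that there are at most $K$ rounds.

Place $x$ at the origin. If $w$ is picked before $z$, then $z$ is not a neighbor of $w$, so $w$ ranks $x$ before $z$. Thus $z$ is not a copy of $x$, and $\norm{w-z}\ge\norm{w}\ge\norm{z}>0$. Squaring the first inequality gives $2\langle w,z\rangle\le\norm{z}^2\le\norm{w}\norm{z}$. The directions of the picked records therefore have pairwise inner products at most $1/2$, and there are at most $K$ of them.
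\end{proof}

\swaplem*

\begin{proof}
Let $f(z)$ be the probability of the event when the record in question is set to $z$, and let $a=\inf f$. Averaging the DP inequality over the other records gives $a\le f\le e^\eps a$. Hence
\[
\E_Pf-\E_Qf=p\,(\E_Uf-\E_Vf)\le p(e^\eps-1)\,a\le p(e^\eps-1)\,\E_Qf.\qedhere
\]
\end{proof}

\subsection{Recovering the Original Guarantees}\label{app:original}

\originalthm*

\begin{proof}
Write $\eps^*=\eps(m+1)+2Kmg$, where $g=k\log(1+(e^\eps-1)/k)\le\min\{k\eps,\,e^\eps-1\}$. The first guarantee follows from
\[
\eps^*\le\eps+\eps m(1+2kK)\le\eps(\kappa m+1).
\]
For the second, put $L=\kappa/k$ and $s=\gamma^2/(2+\gamma)\le\gamma$, so that $\eps'=\eps(1+\gamma)Lm$ and $\delta=e^{\kappa m(k\eps-s)}$. There is nothing to prove if $\delta\ge1$, so let $k\eps<s$. We have $g\le e^\eps-1\le\eps+\eps^2$ for $\eps\le1$, and $g\le k\eps\le k\eps^2$ for $\eps\ge1$. In both cases $g\le\eps(1+s)$, and so
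\begin{equation}\label{eq.compare}
\eps^*\le\eps+\eps(1+s)(2K+1)m.
\end{equation}
If $L\ge2K+2$, the right side is at most $\eps'$, and $\A$ is $(\eps',0)$-DP.

\emph{The boundary case $2K+1\le L<2K+2$.} Let $\eta=\gamma-s=2\gamma/(2+\gamma)$. By \eqref{eq.compare}, $\eps^*\le\eps'+\eps(1-\eta Lm)$, so we are done unless $\eta<1/(Lm)$. In that case $\A$ is still $(\eps'+\eps)$-DP. It is therefore $(\eps',\eps)$-DP, because $e^{-\eps}q\ge q-\eps$ for $q\in[0,1]$. It remains to check that $\eps\le\delta$. We have $s=\eta^2/(2-\eta)<1/(Lm)^2$ and $L\ge3$. Given $\kappa\le L^2$, it follows that
\[
\eps<s<1/9<e^{-1}\le e^{-\kappa ms}\le\delta.
\]

The inequality $\kappa\le L^2$ comes from the classical covering bound of Chabauty, Shannon and Wyner (see \cite{wyner}), whose proof we recall. Take $K$ unit vectors as in the definition of $K$. By maximality, every unit vector $u$ has $\langle u,v\rangle\ge1/2$ for one of them, $v$, and then $\norm{\rho u-v/2}^2\le\rho^2-\rho/2+1/4\le3/4$ for $\rho\in[0,1]$. So $K$ balls of radius $\sqrt3/2$ cover the unit ball. Comparing volumes gives $L^2\ge K^2\ge(4/3)^d\ge2^{0.415d}\ge\kappa$.
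\end{proof}

\subsection{Tightness}\label{app:tight}

\tightprop*

\begin{proof}
Take unit vectors $v_1,\dots,v_K$ at pairwise distance at least $1$, and two \emph{centers} $x,x'$ at distance $10$. For each center $c$ and each $j$, place $k$ \emph{inner} minority records at $c+v_j$ and $k+1$ \emph{outer} ones at $c+2v_j$. Form $D$ by adding the minority record $x$, and $D'$ by adding $x'$ instead. Both datasets may be padded with the same majority records and rescaled to fit any cube. Break ties in favor of centers first and outer points second, and let $N=mn_1$.

An outer record has only its own copies as neighbors. A center has only inner records of its own cluster. The neighbors of an inner record $c+v_j$ are its $k-1$ copies and one more record, which is $c$ if $c$ is present and $c+2v_j$ otherwise. Almost surely, a sample between $c$ and $c+v_j$ is at distance less than $1$ from $c$, and a sample between $c+v_j$ and $c+2v_j$ is at distance strictly between $1$ and $2$.

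Let $C$ count the minority records $z$ in the input of $\M$ that satisfy $\norm{z-x'}<1$ or $1<\norm{z-x}<2$. Under $D$ we have $C=0$ almost surely. Under $D'$ the count includes $x'$, its $m$ samples, and each sample with an inner seed independently with probability $1/k$. Thus under $D'$,
\[
C\sim1+m+\mathrm{Binomial}(2kKm,\,1/k).
\]
For a threshold $T$, let $\M$ output $1$ with probability $\sigma(\eps(C-T))$ and $0$ otherwise, where $\sigma(t)=1/(1+e^{-t})$. This is $\eps$-DP, since replacing a record changes $C$ by at most $1$, and $\log\sigma$ and $\log(1-\sigma)$ are $1$-Lipschitz.

(a) As $T\to\infty$, with expectations taken under $D'$,
\[
\frac{\Pr[\A(D')=1]}{\Pr[\A(D)=1]}=\frac{\E\,\sigma(\eps(C-T))}{\sigma(-\eps T)}\longrightarrow\E\,e^{\eps C}=e^{\eps^*}.
\]

(b) Choose $\gamma>0$ and $\tau$ with $(1+\gamma)\kappa/k<\tau<2K+1$, and then $\eps>0$ with $k\eps<\gamma^2/(2+\gamma)$. Set $T=\tau m$ and let $m\to\infty$. Under $D'$, the law of large numbers gives $C/m\to2K+1$ in probability, so $\Pr[\A(D')=1]\ge1/2-o(1)$. On the other hand,
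\[
e^{\eps'}\Pr[\A(D)=1]+\delta\le e^{\eps m((1+\gamma)\kappa/k-\tau)}+\delta\longrightarrow0.
\]
So $\A$ is not $(\eps',\delta)$-DP for large $m$.

For the last assertion, use just two opposite unit vectors, and change the outer radius from $2$ to $5/2$, both in the data and in the definition of $C$. The neighbors are then as described for every tie-breaking order, and the argument applies with $2$ in place of $K$.
\end{proof}

\end{document}
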